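# The Zero Eigenvalues of CANCOR: Limit Laws for β-Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fung, He, Liu and Shi (2002) estimate Cov(E(x|y)) by splines with $H$ knots. Their root-$n$ limit theorem degenerates at the zero eigenvalues, which are the ones that determine the dimension. We obtain the joint limit law of the nonzero and zero eigenvalues for β-mixing data, with no smoothness condition on E(x|y). The number of predictors is fixed, the knots are nonrandom and quasi-uniform, and the response density is bounded away from zero and infinity. With mixing rate $k^{-r}$ and $s$ moments, we need $2/r+4/s<1$ and $H\to\infty$, $H=o(n^{r/(r+1)})$. An example shows that neither the inequality nor the upper bound on $H$ can be relaxed. After nonrandom centering, the small eigenvalues fluctuate on the scale $\sqrt H/n$. If each later response has an atomless law given the present one, they are governed by the same Gaussian matrix as for independent data. In that case we also obtain an asymptotically exact Student test of dimension that needs no long-run variance estimate.

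*Key words and phrases:* Canonical correlation, dimension reduction, mixing, rank test, sliced inverse regression, splines.

## 1. Introduction

Suppose that a scalar response $y$ depends on $x\in R^p$ only through a few linear combinations. Sliced inverse regression (SIR), due to K. C. Li (1991), looks for them in the spectrum of $\Delta=\mathrm{Cov}(E(x|y))$. The CANCOR method of Fung, He, Liu and Shi (2002) estimates $\Delta$ by regressing $x$ on B-splines in $y$ with $H$ knots.

The main theorem of Fung et al. asserts root-$n$ normality of the estimated eigenvalues and leading eigenvectors. It assumes β-mixing at a rate $k^{-r}$ with $r>2$, a Lipschitz inverse regression curve, and $n^{1/4}\ll H\ll n^{1/2-\delta}$. At a zero eigenvalue the limit is a point mass. Those authors point out that a vanishing variance makes their normal test miss its nominal level, and that their rank test can degenerate too.

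For independent data much is known. Root-$n$ theory is in Hsing and Carroll (1992), Zhu and Ng (1995) and, for splines, Zhu and Yu (2007). Tests of dimension are given by Bura and Cook (2001) and Portier (2016) without a growing number of slices, and by Velilla (1998) for slices of fixed size. The closest work on small eigenvalues is Donald (1997), who uses them to test the rank of a multivariate nonparametric regression from independent observations. Hong and White (1995) treat related scalar quadratic forms.

For dependent data, Fan and Li (1999) give a central limit theorem for degenerate U-statistics. CANCOR is not of that form, because it contains the inverse of a sample Gram matrix. The closest work that handles such an inverse is Gupta and Seo (2023), on Wald statistics of growing dimension. They allow general regressors, but assume martingale difference errors and a Gram matrix estimated to within $o_P(H^{-1/2})$. With the rates they quote, this confines splines to $H=o(\sqrt n)$. The errors $x-E(x|y)$ of an inverse regression need not be martingale differences.

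We expand the CANCOR matrix to second order and so obtain limit laws at the zero eigenvalues. No smoothness, martingale or homoscedasticity assumption is made. Every $H\to\infty$ with $H=o(n^{2/3})$ is allowed, and faster mixing allows more. On the polynomial scale, our conditions on moments, mixing and the number of knots are best possible.

Section 2 fixes notation and Section 3 gives the limit theory. Section 4 constructs the test, and Section 5 proves sharpness by an example. Section 6 lists limitations. The proofs are in Section 7.

## 2. The CANCOR Matrix

Let $w_i=(x_i,y_i)$, $i\in Z$, be strictly stationary with $y_i\in[0,1]$. We take $Ex=0$ without loss of generality and assume that $\Sigma=\mathrm{Cov}(x)$ is nonsingular. Write
$$\zeta(y)=E(x|y),\qquad u=x-\zeta(y),\qquad V(y)=\mathrm{Cov}(x|y).$$
Let $\Delta$ have rank $K^*$, eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and unit eigenvectors $\eta_l$. The columns of $U$ form an orthonormal basis of its kernel.

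Let $\pi(y)\in R^{H+m}$ be the normalized B-splines of order $m\ge1$ for the partition $0=t_0<\dots<t_{H+1}=1$. Both $p$ and $m$ are fixed. If $\Pi$ and $X^*$ have rows $\pi(y_i)^T$ and $(x_i-\bar x)^T$, $1\le i\le n$, the CANCOR matrix is
$$\Delta_n=n^{-1}X^{*T}\Pi(\Pi^T\Pi)^{-1}\Pi^TX^*.$$
Its ordered eigenvalues and unit eigenvectors are $\hat\lambda_l$ and $\hat\eta_l$.

Let $\zeta_H$ be the projection of $\zeta$ on the splines in $L^2$ of the law of $y$. Put $\Delta^H=\mathrm{Cov}(\zeta_H(y))$ and $e=x-\zeta_H(y)$. Then $\zeta_H\to\zeta$ in $L^2$ as the mesh shrinks, and $\Delta-\Delta^H=\mathrm{Cov}(\zeta-\zeta_H)$. Define
$$\varphi=(E\pi\pi^T)^{-1/2}\pi,\qquad \xi_i=\varphi(y_i)\otimes e_i,\qquad \Omega_H=\sum_{k\in Z}E\xi_0\xi_k^T.$$
For a symmetric $p\times p$ matrix $A$, set $\tilde A=I_{H+m}\otimes A$ and
$$v_H(A)=2H^{-1}\mathrm{tr}\{(\tilde A\Omega_H)^2\}.$$

## 3. Asymptotic Properties of the Whole Spectrum

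For $k\ge1$, let $\beta_k$ be the total variation distance between the joint law of $(w_i)_{i\le0}$ and $(w_i)_{i\ge k}$ and the product of their laws. Put $\beta_0=1$ and $Q(t)=\inf\{z\ge0:P(|x|>z)\le t\}$. We use the following conditions.

**(C1)** $\sum_{k\ge0}(k+1)\int_0^{\beta_k}Q^4(t)\,dt<\infty$.

**(C2)** The density of $y$ is bounded away from $0$ and $\infty$ on $[0,1]$. The knots are nonrandom, their spacings lie between $c/H$ and $C/H$ for positive constants $c,C$, and their empirical distribution converges weakly to some $\mu$.

**(C3)** $H\to\infty$, and one of the following holds:

(i) for some $r>1$, $\beta_k=O(k^{-r})$ and $H=o(n^{r/(r+1)})$;

(ii) for some integers $q=q_n\ge1$, $n\beta_q/q\to0$ and $qH\log H/n\to0$.

**(C4)** For each $k\ge1$, the conditional law of $y_k$ given $y_0$ is almost surely atomless.

By Hölder's inequality, (C1) holds if $\beta_k=O(k^{-r})$ and $x\in L^s$ with $2/r+4/s<1$. For independent data it says that $E|x|^4<\infty$. It implies $\beta_k=o(k^{-2})$, so $H=o(n^{2/3})$ always meets the upper bound in (C3). Condition (C3)(ii) is the Gram matrix condition of Chen and Christensen (2015). Under geometric mixing it allows $H=o(n/\log^2n)$. Condition (C4) holds whenever each pair $(y_0,y_k)$ has a density, bounded or not.

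**Theorem 1.** *Assume (C1)–(C3). With probability tending to one, $\Pi^T\Pi$ is invertible and*
$$\Delta_n=\Delta^H+\frac HnB_n+\frac1{\sqrt n}L_n+\frac{\sqrt H}{n}W_n,\tag{3.1}$$
*where the symmetric matrices $B_n,L_n,W_n$ have the following properties.*

*(a) $B_n$ is nonrandom and bounded, and $\mathrm{tr}(AB_n)=H^{-1}\mathrm{tr}(\tilde A\Omega_H)+o(1)$ for symmetric $A$. The $o(1)$ term can be taken to be zero if $H^2=o(n)$.*

*(b) $U^TL_nU=0$. Also $L_n\to L$ in distribution, where $L$ is centered Gaussian and*
$$\mathrm{Var}\,\mathrm{tr}(AL)=\sum_{k\in Z}\mathrm{Cov}\{\mathrm{tr}(AN_0),\mathrm{tr}(AN_k)\},\qquad N_i=x_ix_i^T-u_iu_i^T.$$

*(c) The quadratic forms $v_H$ are bounded. Along any subsequence on which $v_H\to v$, we have $(L_n,W_n)\to(L,W)$ in distribution. Here $W$ is centered Gaussian, independent of $L$, and $\mathrm{Var}\,\mathrm{tr}(AW)=v(A)$.*

*(d) If (C4) also holds, then along the whole sequence*
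$$B_n\to B=\int V\,d\mu,\qquad v_H(A)\to2\int\mathrm{tr}\{(AV)^2\}\,d\mu.$$

The limits in (d) depend neither on the serial dependence nor on the spline order. The first of these facts is a form of the "whitening by windowing" known in kernel smoothing (Hart (1996)).

Let $\lambda_{nl},\eta_{nl}$ be the eigenvalues and unit eigenvectors of the nonrandom matrix $\bar\Delta_n=\Delta^H+(H/n)B_n$. Signs of eigenvectors are aligned throughout. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $U^TBU$.

**Corollary 1.** *Under (C1)–(C4) the following hold jointly.*

*(a) If $l\le K^*$ and $\lambda_l$ is simple, then in distribution*
$$\sqrt n(\hat\lambda_l-\lambda_{nl})\to\eta_l^TL\eta_l,\qquad \sqrt n(\hat\eta_l-\eta_{nl})\to(\lambda_lI-\Delta)^+L\eta_l.$$

*(b) The numbers $n\hat\lambda_l$, $l>K^*$, differ by $o_P(\sqrt H)$ from the ordered eigenvalues of*
$$HB_n^0+\sqrt H\,U^TW_nU,$$
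*where $B_n^0=U^TB_nU+O(H/n)$ is nonrandom. In particular, $n\hat\lambda_{K^*+j}/H\to\gamma_j>0$ in probability.*

*(c) Let $\gamma_j$ be simple with unit eigenvector $g_j$, and put $l=K^*+j$ and $\eta_l=Ug_j$. Then in distribution*
$$\frac n{\sqrt H}(\hat\lambda_l-\lambda_{nl})\to\eta_l^TW\eta_l\sim N\Big(0,\,2\int(\eta_l^TV\eta_l)^2d\mu\Big),$$
$$\sqrt H(\hat\eta_l-\eta_{nl})\to U(\gamma_jI-U^TBU)^+U^TW\eta_l.$$
*The variance displayed is strictly positive.*

In (a), one may center at $\lambda_l$ and $\eta_l$ if $H^2=o(n)$ and $E|\zeta-\zeta_H|^2=o(n^{-1/2})$.

**Remark 3.1.** The first-order part needs less than (C1). Assume (C2), (C3), that $\zeta$ is bounded, and that $\sum_k\int_0^{\beta_k}Q^2<\infty$. Then $\Delta_n=\Delta^H+n^{-1/2}L_n+O_P(H/n)$, with $L_n$ as in Theorem 1(b).

For knots as in (C2), this covers the assumptions of Theorem 1 of Fung et al. It also corrects the variance stated there, which keeps only the term $k=0$. The other terms are needed: if $x=y-Ey$ and $m\ge2$, then $\Delta_n$ is the sample variance of a time series.

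**Remark 3.2.** The squared canonical correlations are the eigenvalues of $\Sigma_n^{-1/2}\Delta_n\Sigma_n^{-1/2}$, where $\Sigma_n$ is the sample covariance. They are affine invariant, so take $\Sigma=I$. Theorem 1 and Corollary 1 hold for this matrix, with $N_i$ replaced by $N_i-(x_ix_i^T\Delta+\Delta x_ix_i^T)/2$. Thus estimating $\Sigma$ changes $L$ but not $W$.

## 4. Determining Dimensionality

A test based directly on Corollary 1 would need $B_n$ to accuracy $o(H^{-1/2})$. Sample splitting avoids this.

Fix $J\ge3$. Take $J$ stretches of consecutive observations, each of length $n_0\sim n/J$, separated by gaps whose lengths tend to infinity. Let $\hat c_a$ be the average of $\pi(y_i)(x_i-\bar x_a)^T$ over stretch $a$, where $\bar x_a$ is the mean of that stretch. For $a<b$, let $\hat\Gamma_{ab}$ be the average of $\pi(y_i)\pi(y_i)^T$ over the other $J-2$ stretches. Let $D_{ab}$ be the symmetric part of $\hat c_a^T\hat\Gamma_{ab}^{-1}\hat c_b$.

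To test $K^*=k$, where $k<p$, average the $J^*=J(J-1)/2$ matrices $D_{ab}$ to get $\bar D$. Let $\hat U$ contain orthonormal eigenvectors for the $p-k$ smallest eigenvalues of $\bar D$. Put
$$T_{ab}=\mathrm{tr}(\hat U^TD_{ab}\hat U),\qquad \hat t=\sqrt{J^*}\,\bar T/s_T,$$
where $\bar T$ and $s_T$ are the sample mean and standard deviation of the $T_{ab}$.

Applying a Student test to pairwise inner products is an idea of J. Li (2022), for independent high-dimensional vectors. Student tests from a few stretches of a time series appear in Ibragimov and Müller (2010).

**Theorem 2.** *Assume (C1)–(C3). If $K^*>k$, then $\hat t\to\infty$ in probability. If $K^*=k$ and $\liminf v_H(UU^T)>0$, then $\hat t$ converges in distribution to Student's law with $J^*-1$ degrees of freedom. The positivity condition holds under (C4).*

Suppose (C1)–(C4) hold and $K^*<p$. Testing $k=0,1,\dots$ in turn, with upper-tail level $\alpha$, then selects $K^*$ with probability tending to $1-\alpha$. No symmetry or linearity condition on $x$ is involved.

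## 5. A Markov Chain Example

We use a signed version of a chain of Doukhan, Massart and Rio (1994). Fix $r>1$ and put $h(v)=v^{1/r}$. The state $(y_i,\varepsilon_i)\in[0,1]\times\{-1,1\}$ stays unchanged with probability $1-h(y_i)$. Otherwise $y$ is redrawn from the density $(1+1/r)h$, and $\varepsilon$ is redrawn as an independent fair sign. In the stationary chain $y_i$ is uniform.

Those authors show that the chain $h(y_i)$ has β-mixing coefficients of order $k^{-r}$. The signs add at most $E(1-h(y))^k=O(k^{-r})$.

**Theorem 3.** *Use this chain and equally spaced knots.*

*(a) Let $r\ge2$ and $4<s\le\infty$ satisfy $2/r+4/s=1$. Put $x_i=\varepsilon_ia(y_i)$ with $a(v)=v^{-1/s}\{1+\log(1/v)\}^{-1/4}$. Then $x\in L^s$ and $\Delta=0$. For $m=1$ and every $H\to\infty$ with $H=o(n^{r/(r+1)})$, there are no constants $c_n$ for which $(n\hat\lambda_1-c_n)/\sqrt H$ is tight.*

*(b) For any $r>1$ and $m\ge1$, if $H$ is not $o(n^{r/(r+1)})$, the probability that $\Pi^T\Pi$ is singular does not tend to zero.*

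So Theorem 1 fails on the boundary $2/r+4/s=1$. Over the class of sequences with mixing rate $k^{-r}$, its range of $H$ extends as far as the estimator is guaranteed to exist.

## 6. Concluding Remarks

Several restrictions should be kept in mind. Our knots are nonrandom. This covers equally spaced knots and population quantiles, but not the sample quantiles that Fung et al. also use. When $H^2/n\not\to0$, the centering $B_n$ is identified only up to $o(1)$; the test does not use it. The chain in Theorem 3 violates (C4), so we do not claim that the conditions remain sharp when (C4) is added. All results are asymptotic, for a fixed process and fixed $p$.

## 7. Proofs

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|\cdot|_4$ for the $\ell^4$ norm. Constants $c,C$ may change from line to line. Conditions (C1)–(C3) are in force unless stated otherwise.

Put $\phi=\sqrt H\pi$ and $\Gamma=E\phi\phi^T$. The $\pi_k$ are nonnegative and sum to one. They have supports of length $O(1/H)$, and $\pi_k\pi_l=0$ for $|k-l|\ge m$. Stability of the B-spline basis gives $cI\preceq\Gamma\preceq CI$ (Schumaker (1981)). For such band matrices, $|(\Gamma^{-1})_{kl}|\le C\rho^{|k-l|}$ with a fixed $\rho<1$ (Demko, Moss and Smith (1984)). Hence $\Gamma^{-1}$ is bounded on $\ell^4$. By a Neumann series, so is the inverse of any matrix with the same band that is entrywise close enough to $\Gamma$.

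For $\mathcal I\subset[n]=\{1,\dots,n\}$, let
$$S(\mathcal I)=n^{-1/2}\sum_{i\in\mathcal I}\phi(y_i)\otimes e_i,\quad Z(\mathcal I)=n^{-1/2}\sum_{i\in\mathcal I}\xi_i,\quad \hat\Gamma(\mathcal I)=n^{-1}\sum_{i\in\mathcal I}\phi(y_i)\phi(y_i)^T.$$
The argument $[n]$ is omitted. The summands of $S$ and $Z$ are centered, and $Z(\mathcal I)=(\Gamma^{-1/2}\otimes I)S(\mathcal I)$.

Under (C3)(i), choose $q$ with $n^{1/(r+1)}\ll q\ll n/H$. Cut $[n]$ into blocks $\mathcal B_1,\dots,\mathcal B_M$ of length $q$, the last possibly shorter. Blocks with other indices are empty. In both cases of (C3),
$$H/M\to0,\qquad M\beta_q\to0.$$
Choose a multiple $\ell$ of $q$ with $\ell/q\to\infty$ and $\ell H/n\to0$. Form $\nu=\lfloor n/(\ell+q)\rfloor$ groups $\mathcal K_j$ of $\ell/q$ consecutive blocks, omitting one block after each group. Their union $\mathcal K$ satisfies $|\mathcal K|/n\to1$, and $H/\nu\to0$.

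The joint law of $j$ stretches separated by gaps of length at least $q$ is within $(j-1)\beta_q$ of the product law in total variation (see Yu (1994)). For convergence in probability or in law, we may therefore treat the groups, or the blocks of one parity, as independent.

We state five lemmas, derive the results, and then prove the lemmas. Lemma 7.4 is the main step.

**Lemma 7.1.** *There are functions $F\ge1$ and $0\le d_k\le1$ of $w$, not depending on $H$, with the following properties. Put $\omega=\sum_{k\ge0}d_k$.*

*(a) $|x|+|u|+|e|\le CF$, $Ed_k\le\beta_k$, $E(d_kF^s)\le C\int_0^{\beta_k}Q^s$ for $s=2,4$, and $E(\omega^2F^4)<\infty$.*

*(b) $|\mathrm{Cov}(g(w_0),g(w_k))|\le2E(d_kg^2)$. Hence $\mathrm{Var}\sum_{i\in\mathcal I}g(w_i)\le4|\mathcal I|E(\omega g^2)$.*

*(c) $\|\mathrm{Cov}\,S(\mathcal I)\|_F\le C\sqrt H|\mathcal I|/n$. There is a function $\tau(t)\to0$ as $t\to\infty$ such that, for all $t>0$ and all $v$,*
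$$\mathrm{Var}\{v^TS(\mathcal I)\}\le C\frac{|\mathcal I|}{n}\{t|v|^2+\tau(t)\sqrt H|v|_4^2\}.\tag{7.1}$$
*In particular, $E|S(\mathcal I)|^2\le CH|\mathcal I|/n$ and $\|\mathrm{Cov}\,S(\mathcal I)\|=o(\sqrt H)|\mathcal I|/n$.*

*(d) Let $\mathcal I$ be an interval. If $Eg=0$ and $|g|\le F$, then $E\{\sum_{\mathcal I}g(w_i)\}^4\le C|\mathcal I|^2$. Also $E|S(\mathcal I)|^4\le C(H|\mathcal I|/n)^2$.*

**Lemma 7.2.** *$\max_{k,l}|\hat\Gamma_{kl}-\Gamma_{kl}|=o_P(1)$, and $|S|_4+|S(\mathcal K)|_4=O_P(H^{1/4})$. The first statement does not need (C1).*

**Lemma 7.3.** *$\|\Omega_H\|_F=O(\sqrt H)$ and $\|\nu\,\mathrm{Cov}\,Z(\mathcal K_1)-\Omega_H\|_F=o(\sqrt H)$. Under (C4), $H^{-1}\mathrm{tr}(\tilde A\Omega_H)\to\int\mathrm{tr}(AV)d\mu$ and $v_H(A)\to2\int\mathrm{tr}\{(AV)^2\}d\mu$.*

**Lemma 7.4.** *Let $p=1$. There are constants $c_n=o(H)$ with*
$$S^T\hat\Gamma^{-1}S=|Z(\mathcal K)|^2+c_n+o_P(\sqrt H).$$
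*If $H^2=o(n)$, one may take $c_n=\mathrm{tr}\,\Omega_H-\nu E|Z(\mathcal K_1)|^2$.*

**Lemma 7.5.** *For each $n$, let $(l_j,z_j)$, $j\le\nu$, be i.i.d. and centered, with $l_j$ scalar. Put $\Omega=\nu\,\mathrm{Cov}\,z_1$ and $Z_j=z_1+\dots+z_j$. Suppose that*
$$\|\Omega\|_F=O(\sqrt H),\quad\|\Omega\|=o(\sqrt H),\quad\nu E|z_1|^4=o(H),\quad\nu El_1^2\to\sigma^2,\quad\nu El_1^4\to0.$$
*Let $P$ be symmetric, with $\|P\|=O(1)$ and $2H^{-1}\mathrm{tr}\{(P\Omega)^2\}\to v$. Then $\sum l_j$ and $H^{-1/2}\{Z_\nu^TPZ_\nu-\mathrm{tr}(P\Omega)\}$ converge jointly to independent $N(0,\sigma^2)$ and $N(0,v)$ variables.*

**Proof of Theorem 1.** Invertibility follows from Lemma 7.2. The spline space contains the constants and the coordinates of $\zeta_H$. So $x$ and $e$ have the same least squares residuals, and
$$\Delta_n=\Delta^H+n^{-1/2}L_n+n^{-1}T-\bar x\bar x^T,\tag{7.2}$$
where $T$ is symmetric and
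$$L_n=n^{-1/2}\sum_i(x_ix_i^T-e_ie_i^T-\Delta^H),\qquad\mathrm{tr}(AT)=S^T(\hat\Gamma^{-1}\otimes A)S.$$
By Lemma 7.1(b), $\bar x\bar x^T=O_P(1/n)$. Since $U^T\zeta=0$, we have $U^T\zeta_H=0$. Thus $\Delta^HU=0$, $U^Te=U^Tx$ and $U^TL_nU=0$.

The matrix $ee^T-uu^T$ tends to zero in probability and is bounded by $CF^2$. Lemma 7.1(b) and dominated convergence give
$$L_n=n^{-1/2}\sum_i(N_i-\Delta)+o_P(1).$$

Apply Lemma 7.4 to linear combinations of $x$ and polarize. This gives nonrandom symmetric $C_n=o(H)$ with
$$\mathrm{tr}(AT)=Z(\mathcal K)^T\tilde AZ(\mathcal K)+\mathrm{tr}(AC_n)+o_P(\sqrt H).$$
Put $z_j=Z(\mathcal K_j)$ and $\Omega=\nu\,\mathrm{Cov}\,z_1$. Define $B_n$ by $H\,\mathrm{tr}(AB_n)=\mathrm{tr}(\tilde A\Omega)+\mathrm{tr}(AC_n)$, and define $W_n$ by (3.1). Parts (a) and (d), and the boundedness of $v_H$, follow from Lemmas 7.3 and 7.4.

Now let $g$ be bounded and centered, and put $l_j=n^{-1/2}\sum_{\mathcal K_j}g(w_i)$. Treat the groups as independent. Lemmas 7.1 and 7.3 verify the hypotheses of Lemma 7.5 with $P=\tilde A$, where $\sigma^2$ is the long-run variance of $g(w_i)$. By Lemma 7.1(b), the indices outside $\mathcal K$ contribute $o_P(1)$ to $n^{-1/2}\sum g(w_i)$. The same bound extends the joint convergence, by truncation, to every centered $g$ with $|g|\le CF^2$. The Cramér–Wold device gives (b) and (c). ∎

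**Proof of Remarks 3.1 and 3.2.** In Remark 3.1, $E(\omega F^2)<\infty$, so $E|S|^2=O(H)$ and $T=O_P(H)$. By (7.3) below, $\zeta_H$ is uniformly bounded. Hence $N$ and $ee^T-uu^T$ are bounded by $CF$, and the approximation and truncation above still apply. For bounded $g$, use the central limit theorem for bounded sequences with summable mixing coefficients (Ibragimov (1962)).

In Remark 3.2, $\Sigma_n^{-1/2}=I-\frac12n^{-1/2}E_n+O_P(1/n)$, where $E_n=n^{-1/2}\sum(x_ix_i^T-I)$. Multiplying (3.1) on both sides replaces $L_n$ by $L_n-(E_n\Delta^H+\Delta^HE_n)/2$. The kernel block of this matrix still vanishes. The remainder is $O_P(n^{-1}+Hn^{-3/2})=o_P(\sqrt H/n)$. Joint convergence with $E_n$ was proved above. ∎

**Proof of Corollary 1.** We have $\bar\Delta_n\to\Delta$ and $\sqrt n(\Delta_n-\bar\Delta_n)\to L$. Simple eigenvalues and their eigenvectors are smooth functions of the matrix, which gives (a).

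For large $H$, the matrix $\Delta^H$ has the same kernel as $\Delta$, and its other eigenvalues are bounded away from zero. So the invariant subspace of $\bar\Delta_n$ for its $p-K^*$ smallest eigenvalues has an orthonormal basis $U_n=U+O(H/n)$. Put
$$B_n^0=(n/H)U_n^T\bar\Delta_nU_n=U^TB_nU+O(H/n).$$
The corresponding subspace of $\Delta_n$ has an orthonormal basis $\hat U_n=U_n+O_P(n^{-1/2})$ with $U_n^T\hat U_n=I+O_P(1/n)$. Hence $\hat U_n^T\Delta_n\hat U_n=U_n^T\Delta_nU_n+O_P(1/n)$. Since $U_n^TL_nU_n=O_P(H/n)$,
$$n\hat U_n^T\Delta_n\hat U_n=HB_n^0+\sqrt H\,U^TW_nU+o_P(\sqrt H).$$
Weyl's inequality gives (b). Dividing by $H$ and applying the delta method gives (c), because $\sqrt H(\hat U_n-U_n)=o_P(1)$. The positivity claims hold because $E(U^TVU)=U^T\Sigma U$ and $\mu$ has a density bounded away from zero. ∎

**Proof of Theorem 2.** We may treat the stretches as independent and replace $\pi$ by $\phi$. The lemmas apply to each stretch. They give $\hat c_a=E\phi x^T+O_P(\sqrt{H/n})$ and $\|\hat\Gamma_{ab}-\Gamma\|=o_P(1)$. Thus $\hat c_a=O_P(1)$ and $D_{ab}\to\Delta$ in probability. If $K^*>k$, every $T_{ab}$ tends to $\sum_{l>k}\lambda_l>0$, so $\hat t\to\infty$.

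Let $K^*=k$ and $\delta=H^{1/4}n^{-1/2}$. Write
$$\sqrt{n_0}\,\hat c_aU=S_a-\sqrt{n_0}\,\bar\phi_a\bar x_a^TU,\qquad S_a=n_0^{-1/2}\sum_{\text{stretch }a}\phi(y_i)e_i^TU,$$
where $\bar\phi_a$ is the average of $\phi(y_i)$ over the stretch. The subtracted term is $O_P(1)$. If $v=O_P(1)$ is independent of stretch $a$, Lemma 7.1(c) gives $v^TS_a=o_P(H^{1/4})$. It follows that $D_{ab}U=o_P(\delta)$.

Given $\hat\Gamma_{ab}$, each entry of $S_a^T(\hat\Gamma_{ab}^{-1}-\Gamma^{-1})S_b$ has second moment at most $CH\|\hat\Gamma_{ab}^{-1}-\Gamma^{-1}\|^2$. Therefore
$$n_0\,\mathrm{tr}(U^TD_{ab}U)=\mathrm{tr}(S_a^T\Gamma^{-1}S_b)+o_P(\sqrt H).$$
The $k$ largest eigenvalues of $\bar D$ stay away from zero, and $\bar DU=o_P(\delta)$. So $\hat U=UO+o_P(\delta)$ for an orthogonal matrix $O$. Hence $T_{ab}=\mathrm{tr}(U^TD_{ab}U)+o_P(\delta^2)$.

Restrict each $S_a$ to the groups of its stretch. By independence and the Frobenius bound in Lemma 7.1(c), this changes $\mathrm{tr}(S_a^T\Gamma^{-1}S_b)$ by $o_P(\sqrt H)$. Let $z_j$ stack the $j$th group sums of $n_0^{-1/2}\xi_i$ from the $J$ stretches. Apply Lemma 7.5 with
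$$P=\tfrac12(\alpha_{ab})\otimes I_{H+m}\otimes UU^T,$$
where $(\alpha_{ab})$ is symmetric with zero diagonal. Along a subsequence on which $v_H(UU^T)\to v$, it shows that $n_0H^{-1/2}\sum_{a<b}\alpha_{ab}T_{ab}$ tends to $N(0,\frac v2\sum_{a<b}\alpha_{ab}^2)$.

Thus the $n_0H^{-1/2}T_{ab}$ are asymptotically i.i.d. $N(0,v/2)$ with $v>0$, and the Student limit follows. Under (C4), $v=2\int\mathrm{tr}\{(U^TVU)^2\}d\mu>0$. ∎

**Proof of Theorem 3.** (a) Direct integration gives $a\in L^s$, $\int a^2/h<\infty$ and $\int a^4/h^2=\infty$. Since $\mathrm{Cov}(x_0,x_k)=\int a^2(1-h)^k$, we have $n\bar x^2=O_P(1)$.

Call the periods between redraws runs. Let run $j$ have length $D_j$ within $[n]$ and amplitude $a_j$. Condition on everything except the signs. Then $T=n\hat\lambda_1+n\bar x^2$ is a quadratic polynomial in independent signs. Its conditional variance is
$$\mathcal V=2\sum_{\text{cells}}\Big(\sum_jD_j\Big)^{-2}\sum_{j\ne j'}a_j^2a_{j'}^2D_j^2D_{j'}^2,$$
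where the inner sums are over the runs in the cell.

The runs after the first are i.i.d., and their number up to time $n$ is $(1+o_P(1))n\int h$. Consider a cell in $[\delta,1]$ with midpoint $v$, and let $D$ be geometric with mean $1/h(v)$. Bracket the number of runs between $(1\pm\epsilon)n\int h$ and apply Chebyshev's inequality, using $n/H\to\infty$. This gives
$$\frac{H+1}{n}\sum_jD_j^b=h(v)ED^b+o_P(1),\qquad b=1,2,4,$$
with probability bounds uniform over such cells. So the cell contributes $2a^4(v)\{2/h(v)-1\}^2+o_P(1)$ to $\mathcal V$. All contributions are nonnegative, so $\mathcal V/H\ge\int_\delta^1a^4/h^2$ with probability tending to one. As $\delta$ is arbitrary, $\mathcal V/H\to\infty$ in probability.

A quadratic polynomial $Y$ in independent signs satisfies $EY^4\le81(EY^2)^2$ by Bonami's inequality. The Paley–Zygmund inequality then shows that $(T-c_n)^2\ge\mathcal V/2$ with conditional probability at least $1/324$, whatever $c_n$ is. This rules out tightness.

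(b) The first B-spline is supported on $[0,t_1]$, where $t_1=1/(H+1)$. The sample misses this interval with probability at least $(1-t_1)(1-t_1^{1+1/r})^n$. This is bounded away from zero along any subsequence with $H\ge cn^{r/(r+1)}$. ∎

It remains to prove the lemmas.

**Proof of Lemma 7.1.** Let $\mathcal M(v)$ be the supremum of $E(|x|\mid y\in\mathcal J)$ over intervals $\mathcal J\ni v$. Then $|\zeta|\le\mathcal M$ almost everywhere. For $v\in[t_j,t_{j+1}]$, the decay of $\Gamma^{-1}$ gives
$$|\zeta_H(v)|\le CH\sum_k\rho^{|k-j|}E\{\pi_k(y)|\zeta(y)|\}\le C\mathcal M(v).\tag{7.3}$$
Put $F=1+|x|+\mathcal M(y)$. By the Hardy–Littlewood maximal inequality, the upper quantile function $Q_F$ of $F$ satisfies $Q_F(t)\le Ct^{-1}\int_0^tQ$. Hardy's inequality gives $\int_0^tQ_F^s\le C\int_0^tQ^s$ for $s=2,4$. Hence $E(dF^s)\le C\int_0^{Ed}Q^s$ whenever $0\le d\le1$.

Part (b) is the inequality of Delyon and Viennet (see Viennet (1997)). To see it, subtract the product law from the law of $(w_0,w_k)$. The variation measure of the difference has mass at most $2\beta_k$, and its two marginals have densities at most 2 relative to the law of $w$. Let $d_k$ be a quarter of the sum of these densities, put $d_0=1$, and use $2|gg'|\le g^2+g'^2$. Since $\omega^2\le\sum(2k+1)d_k$, condition (C1) completes (a).

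For (c), put $\mathcal T(g)=E(g\varphi\varphi^T)$. Bessel's inequality gives
$$\|\mathcal T(g)\|_F^2\le E(g^2|\varphi|^2)\le CH\,Eg^2.\tag{7.4}$$
By (b), $\mathrm{Cov}\,S(\mathcal I)\preceq C(|\mathcal I|/n)E(\omega F^2\phi\phi^T)\otimes I_p$. This and (7.4) give the Frobenius bound. For $v\in R^{H+m}$, Jensen's inequality gives $E(v^T\phi)^4\le CH|v|_4^4$. Split $\omega F^2$ at level $t$ and apply Cauchy–Schwarz to the upper part. This gives (7.1), with $\tau(t)^2=E(\omega^2F^4;\omega F^2>t)$.

For (d), let $\beta^{-1}(t)=\#\{k\ge0:\beta_k>t\}$. Theorem 2.1 of Rio (2017) bounds the fourth moment by
$$3\Big(\sum_{i,j\in\mathcal I}|Eg(w_i)g(w_j)|\Big)^2+C|\mathcal I|\int_0^1\min(\beta^{-1},|\mathcal I|)^3Q_F^4.$$
This is $O(|\mathcal I|^2)$, because $\int(\beta^{-1})^2Q_F^4=\sum(2k+1)\int_0^{\beta_k}Q_F^4<\infty$. For any vector $\varepsilon$ of signs, $|\varepsilon^T(\pi\otimes e)|\le CF$. Apply the scalar bound to this function and average over $\varepsilon$, using $|z|^4\le E_\varepsilon(\varepsilon^Tz)^4$. ∎

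**Proof of Lemma 7.2.** Consider the blocks of one parity, taken independent. Each entry of $\hat\Gamma(\mathcal B_a)$ lies in $[0,b]$, where $b=qH/n\to0$. Only $O(H)$ entries are nonzero. Let $v_k$ be the largest variance of a summed entry in row $k$.

Under (C3)(ii), use $v_k\le Cb$. Bernstein's inequality bounds the probability of some deviation larger than $\epsilon$ by $CH\exp(-c\epsilon^2/b)\to0$.

Under (C3)(i), use $v_k\le4(H^2/n)E(\omega\pi_k)$. The sum of any $j$ of the numbers $E(\omega\pi_k)$ is at most $\sum_i\min(\beta_i,Cj/H)\le C(j/H)^{1-1/r}$. So the $j$th largest variance satisfies
$$v_{(j)}/b\le C(H^{1/r}/q)\,j^{-1/r},\qquad\text{where }H^{1/r}/q\to0.$$
Bennett's inequality bounds the probability by $C\sum_j\{3v_{(j)}/(b\epsilon)\}^{\epsilon/b}$. This tends to zero, since eventually $\epsilon/b\ge2r$.

Finally, any sum of independent $S(\mathcal B_a)$ satisfies
$$E\Big|\sum_aS(\mathcal B_a)\Big|_4^4\le3\Big(\sum_a\|\mathrm{Cov}\,S(\mathcal B_a)\|_F\Big)^2+\sum_aE|S(\mathcal B_a)|^4\le CH+CH^2/M.\qquad∎$$

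**Proof of Lemma 7.3.** For $|c_k|\le1$, put $X=\sum_{k\in Z}c_{|k|}E\xi_0\xi_k^T$ and $\omega_c=\sum_{k\ge0}|c_k|d_k$. Lemma 7.1(b) gives $\pm X\preceq C\mathcal T(\omega_cF^2)\otimes I_p$. Compare diagonal entries in an eigenbasis of $X$ and use (7.4). We get
$$\|X\|_F^2\le CH\,E(\omega_c^2F^4).\tag{7.5}$$
Now $\nu\,\mathrm{Cov}\,Z(\mathcal K_1)=(\nu\ell/n)\sum_k(1-|k|/\ell)_+E\xi_0\xi_k^T$. The choices $c_k=1$ and $c_k=\min(k/\ell,1)$, with dominated convergence, give the first two claims.

Assume (C4) and fix $k\ge1$. The matrix $E\xi_0\xi_k^T$ consists of $p^2$ submatrices $E\{g\varphi(y_0)\varphi(y_k)^T\}$ with $|g|\le CF(w_0)F(w_k)$. By Bessel's inequality and conditional Cauchy–Schwarz, each has squared Frobenius norm at most
$$E|E\{g\varphi(y_k)|y_0\}|^2\le CH\,E\Big[F^2(w_0)F^2(w_k)\max_jE\{\pi_j(y_k)|y_0\}\Big].$$
The maximum is at most one and tends to zero almost surely by (C4). So the bound is $o(H)$. By (7.5), the large lags are uniformly negligible. Also $ee^T\to uu^T$ in $L^2$. Hence
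$$\|\Omega_H-E\{\varphi\varphi^T\otimes V(y)\}\|_F=o(\sqrt H).$$

It now suffices to show that $H^{-1}\mathrm{tr}\{\mathcal T(f)\mathcal T(g)\}\to\int fg\,d\mu$ for $f,g\in L^2[0,1]$. By (7.4) and the bounded density of $\mu$, we may take $f$ and $g$ continuous. Pick $s_k$ in the support of $\pi_k$. The matrix $E(f\phi\phi^T)-\mathrm{diag}\{f(s_k)\}\Gamma$ is banded, with entries that are uniformly $o(1)$. So $E(f\phi\phi^T)\Gamma^{-1}=\mathrm{diag}\{f(s_k)\}+o(1)$ in operator norm, and likewise for $g$. The trace is therefore $\sum_kf(s_k)g(s_k)+o(H)$. ∎

**Proof of Lemma 7.4.** We show that the effect of replacing $\hat\Gamma$ by $\Gamma$ is nearly nonrandom. We first replace the quadratic form by a functional that is stable on the whole sample space.

*Step 1: a stable functional.* Fix $\kappa>0$. Constants in Steps 1–4 may depend on it. Put
$$\Theta=\{\theta:|\theta|_4\le\kappa H^{1/4}\},\qquad\Lambda(s,G)=\max_{\theta\in\Theta}(2\theta^Ts-\theta^TG\theta).$$
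On $\Theta$ we have $|\theta|^2\le CH$. Let $G,G'\succeq cI$, and let $\theta,\theta'$ be the maximizers for $(s,G)$ and $(s',G')$. Put $z=s'-s-(G'-G)\theta$.

Optimality gives $(\theta'-\theta)^T(s-G\theta)\le0$. So moving from $\theta$ to $\theta'$ increases the second objective by at most $2(\theta'-\theta)^Tz-c|\theta'-\theta|^2$. This increase is nonnegative. Therefore
$$|\theta'-\theta|\le C|z|,\qquad\Lambda(s',G')-\Lambda(s,G)=2\theta^T(s'-s)-\theta^T(G'-G)\theta+O(|z|^2).\tag{7.6}$$

By Lemma 7.2, choose $\epsilon=\epsilon_n\to0$ with $P(\max|\hat\Gamma_{kl}-\Gamma_{kl}|>\epsilon)\to0$. Obtain $G(\mathcal I)$ by clipping each entry of $\hat\Gamma(\mathcal I)$ to $[\Gamma_{kl}-\epsilon,\Gamma_{kl}+\epsilon]$. Then $\|G(\mathcal I)-\Gamma\|\le2m\epsilon$ for every sample. Define
$$R(\mathcal I)=\Lambda(S(\mathcal I),G(\mathcal I))-\Lambda(S(\mathcal I\cap\mathcal K),\Gamma).$$
Put $R=R([n])$ and $R_a=R([n]\setminus(\mathcal B_a\cup\mathcal B_{a+1}))$. Let $r_n$ be a median of $R$. Let $f$ and $f_a$ be $(R-r_n)/\sqrt H$ and $(R_a-r_n)/\sqrt H$, each clipped to $[-1,1]$.

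*Step 2: a variance bound.* The martingale proof of the Efron–Stein (1981) inequality adapts to give
$$\mathrm{Var}f\le2\sum_aE(f-f_a)^2+8M\beta_q.\tag{7.7}$$
Indeed, let $E_a$ denote expectation given the first $a$ blocks. Obtain $\bar f_a$ from $f_a$ by integrating out the blocks after $a+1$ under their marginal law. Then $\bar f_a$ depends only on the first $a-1$ blocks, and $E|E_af_a-\bar f_a|\le2\beta_q$. Hence
$$E\{(E_a-E_{a-1})f_a\}^2\le E(E_af_a-\bar f_a)^2\le4\beta_q.$$
Substituting $f=(f-f_a)+f_a$ in $\mathrm{Var}f=\sum_aE\{(E_a-E_{a-1})f\}^2$ gives (7.7).

*Step 3: the effect of deleting two blocks.* Let $\mathcal O_a$ be $[n]$ with $\mathcal B_{a-1},\dots,\mathcal B_{a+2}$ removed. Denote the two maximizers in $R$ by $\theta,\theta^\circ$, and those in $R(\mathcal O_a)$ by $\theta_a,\theta_a^\circ$.

Put $\Xi_a=G([n])-G(\mathcal O_a)$. Its entries are nonnegative. They are at most $2\epsilon$, and at most the corresponding entries of $\hat\Gamma([n]\setminus\mathcal O_a)$. We claim that its row sums $g_{ak}$ satisfy, for every sample,
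$$\sum_kg_{ak}\le CH/M,\qquad\sum_ag_{ak}\le C.\tag{7.8}$$
The first bound holds because the $\pi_k$ sum to one. For the second, fix an entry $(k,l)$ in the band. If $\hat\Gamma_{kl}\le2(\Gamma_{kl}+\epsilon)$, then $\sum_a(\Xi_a)_{kl}\le4\hat\Gamma_{kl}\le C$. Otherwise, $(\Xi_a)_{kl}>0$ requires the four deleted blocks to carry more than half of $\hat\Gamma_{kl}$. This happens for at most eight values of $a$, which proves (7.8).

Put $h_a=\sum_kg_{ak}\theta_k^2$. Cauchy–Schwarz and (7.8) give
$$\sum_ah_a^2\le C(H/M)|\theta|_4^4\le CH^2/M.$$
A symmetric matrix $X$ with $|X_{kl}|\le(\Xi_a)_{kl}$ satisfies $|\theta^TX\theta|\le h_a$ and $|X\theta|^2\le Ch_a$. Since clipping is monotone, this applies to the change in $G$ on deleting either two or four blocks.

Write $s_a=S(\mathcal B_a\cup\mathcal B_{a+1})$ and $s_a^\circ=S((\mathcal B_a\cup\mathcal B_{a+1})\cap\mathcal K)$. Let $\rho_a=h_a+\sum_{j=a-1}^{a+2}|S(\mathcal B_j)|^2$. Applying (7.6) with the full sample as base point gives
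$$R-R_a=2\theta^Ts_a-2\theta^{\circ T}s_a^\circ+O(\rho_a),\qquad|\theta_a-\theta|^2+|\theta_a^\circ-\theta^\circ|^2\le C\rho_a.$$
Consequently
$$R-R_a=2Y_a+O(\rho_a),\qquad Y_a=(\theta_a-\theta_a^\circ)^Ts_a^\circ+\theta_a^T(s_a-s_a^\circ).$$
Thus $(f-f_a)^2\le C\min(1,Y_a^2/H)+C\rho_a^2/H$. By Lemma 7.1(d), $\sum_aE\rho_a^2\le CH^2/M=o(H)$.

*Step 4: the linear term.* The vectors $\theta_a,\theta_a^\circ$ depend only on the data in $\mathcal O_a$. Making those data independent of the data in $\mathcal B_a\cup\mathcal B_{a+1}$ changes $E\min(1,Y_a^2/H)$ by at most $3\beta_q$. Under independence, (7.1) and the definition of $\Theta$ give
$$EY_a^2\le\frac CM\{tE|\theta_a-\theta_a^\circ|^2+\tau(t)H\}+\frac{CH}{n}|(\mathcal B_a\cup\mathcal B_{a+1})\setminus\mathcal K|.$$
By (7.6), uniformly in $a$,
$$E|\theta_a-\theta_a^\circ|^2\le CE|S(\mathcal O_a\setminus\mathcal K)|^2+C\epsilon^2H=o(H).$$
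Summing over $a$ in (7.7) gives $\limsup\mathrm{Var}f\le C\tau(t)$ for every $t$. So $\mathrm{Var}f\to0$. Zero is a median of $f$, and hence $R=r_n+o_P(\sqrt H)$.

*Step 5: removing the constraint.* Let $D=S^T\hat\Gamma^{-1}S-|Z(\mathcal K)|^2$. We have $D=R$ whenever $G([n])=\hat\Gamma$ and both $\hat\Gamma^{-1}S$ and $\Gamma^{-1}S(\mathcal K)$ lie in $\Theta$. By Lemma 7.2, $\limsup P(D\ne R)$ can be made arbitrarily small by taking $\kappa$ large.

Let $c_n$ be a median of $D$. For every large $\kappa$, it follows that $c_n-r_n=o(\sqrt H)$. Letting $\kappa\to\infty$ gives $D=c_n+o_P(\sqrt H)$. Finally, $\|\hat\Gamma-\Gamma\|=o_P(1)$ and $E|S-S(\mathcal K)|^2=o(H)$. So $D=o_P(H)$, and $c_n=o(H)$.

*Step 6: the centering when $H^2=o(n)$.* Lemma 7.1(b) gives $E\|\hat\Gamma-\Gamma\|_F^2\le CH^2/n$. Because $\hat\Gamma-\Gamma$ is banded, with probability tending to one
$$\big|S^T\hat\Gamma^{-1}S-|Z|^2\big|\le C\|\hat\Gamma-\Gamma\|_F|S|_4^2=o_P(\sqrt H).$$
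Put $\psi_a=Z(\mathcal B_a)$. Then $|Z|^2-|Z(\mathcal K)|^2=\sum_{a,b}\chi_{ab}\psi_a^T\psi_b$, where $\chi_{ab}$ is zero if both blocks lie in $\mathcal K$ and one otherwise.

The terms with $|a-b|\ge2$ sum to $2\sum_a\psi_a^Tv_a$, where $v_a=\sum_{b\le a-2}\chi_{ab}\psi_b$. Take $a$ of one parity and apply Berbee's (1979) coupling successively. It gives copies $\psi_a^*$ of $\psi_a$, independent of the first $a-2$ blocks and of the earlier copies, with $P(\psi_a^*\ne\psi_a)\le\beta_q$. The terms $\psi_a^{*T}v_a$ are centered and orthogonal. Their total variance is at most
$$\sum_a\|\mathrm{Cov}\,\psi_a\|_F\|\mathrm{Cov}\,v_a\|_F\le CH(n-|\mathcal K|)/n=o(H).$$

Split the terms with $|a-b|\le1$ according to $\max(a,b)$ modulo 3, and decouple each class. By Lemma 7.1(d), each class then has variance $O(H^2/M)$. So these terms sum to their mean plus $o_P(\sqrt H)$.

Adding $\nu E|Z(\mathcal K_1)|^2$ to that mean gives $n^{-1}\sum E\xi_i^T\xi_j$, over a set of pairs that includes all those with $|i-j|\le q$. Also $|E\xi_0^T\xi_k|\le CH\int_0^{\beta_k}Q^2$. So the sum differs from $\mathrm{tr}\,\Omega_H$ by at most
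$$CHq/n+CH\int_0^{\beta_q}\beta^{-1}Q^2\le o(1)+CH\beta_q^{1/2}=o(\sqrt H).$$
Here we used Cauchy–Schwarz, (C1) and $H\beta_q\to0$. ∎

**Proof of Lemma 7.5.** We follow the martingale method of Hall (1984) and de Jong (1987). The diagonal part $\sum z_j^TPz_j$ has mean $\mathrm{tr}(P\Omega)$ and variance $o(H)$. The rest, divided by $\sqrt H$, is the sum of the martingale differences $Y_j=2H^{-1/2}z_j^TPZ_{j-1}$.

Their conditional variances sum to $4(H\nu)^{-1}\sum_jZ_{j-1}^TP\Omega PZ_{j-1}$, whose mean tends to $v$. Uniformly in $j$,
$$\mathrm{Var}(Z_j^TP\Omega PZ_j)\le C\|\Omega\|^2(\nu E|z_1|^4+\|\Omega\|_F^2)=o(H^2).$$
So the sum of conditional variances tends to $v$ in probability.

Put $b=\nu E(l_1z_1)$, so that $|b|^2\le C\|\Omega\|$. The conditional covariances of $l_j$ and $Y_j$ sum to $2H^{-1/2}\nu^{-1}\sum_jb^TPZ_{j-1}$. Its $L^2$ norm is at most $CH^{-1/2}\|\Omega\|\to0$.

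Finally, conditioning on $z_j$ gives
$$\sum_jEY_j^4\le CH^{-2}\{\|\Omega\|^2\nu E|z_1|^4+(\nu E|z_1|^4)^2\}\to0.$$
The martingale central limit theorem now applies to every linear combination of $l_j$ and $Y_j$. ∎
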